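# Where Broyden's method can converge when the function values carry Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undamped secant methods for a continuous system $F(x)=0$ of $n$ equations. The values of $F$ are observed with independent isotropic Gaussian errors, whose standard deviation $\alpha(x)$ per component is continuous and positive away from a solution. For Broyden's good method, we show that almost surely any limit of the iterates satisfies $\|F(x)\|\le\kappa\alpha(x)$, where $\kappa\approx0.887$ is an explicit constant. Conversely, from any starting point and any nonsingular initial matrix, the method has positive probability of converging r-linearly into any neighborhood of any point where $\|F(x)\|<\kappa\alpha(x)$.

The constant is the same in every dimension, although each observation has an error of norm about $\alpha\sqrt n$. The proof uses a volume form that is preserved by Broyden's update. We also show that the population-based update of Bierlaire, Crittin and Thémans, with continuous bounded weights and a Tikhonov or eigenvalue-floor stabilization, almost surely does not converge to a non-solution.

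## 1 Introduction

We are concerned with a system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

whose values can be obtained only with a random error, as happens when they come from a simulator. Secant methods are attractive in this setting because they need one evaluation per iteration. But they divide differences of observations by the length of the step. A short step can therefore produce a large matrix, which produces a still shorter step, and the iterates may come to rest at a point that is not a solution.

Bierlaire, Crittin and Thémans (2005) compare the undamped Broyden method with a least squares method based on a population of iterates, under Gaussian noise. They report that Broyden's method gets trapped at higher residuals, and leave the analysis of the noisy case open. Their experiments suggest a question that does not seem to have been asked: *at which points can a secant method be trapped forever?*

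In this paper we answer it for Broyden's method, up to the boundary case (Section 3, Theorems 7 and 8). The answer is the set where the true residual is smaller than $\kappa\approx0.887$ times the standard deviation of a *single component* of the noise. False convergence is thus real, and it can be geometrically fast. Yet any limit has a residual smaller than the typical observation error by a factor of order $\sqrt n$. We then show that a stabilized population method has no false limits at all (Section 3.1). Our results locate the possible limits; they do not assert convergence with probability one.

## 2 Quasi-Newton methods with noise

The function is evaluated once at each iterate, and returns

$$g_k=F(x_k)+\alpha(x_k)\,\xi_k, \tag{2}$$

where the $\xi_k$ are independent $N(0,I)$ vectors. The *absolute* noise of Bierlaire et al. (2005) is the case $\alpha(x)=\alpha_0$, and their *proportional* noise is the case $\alpha(x)=\alpha_0\|x-x^*\|$. An undamped quasi-Newton method sets

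$$s_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k . \tag{3}$$

### 2.1 Secant methods

Let $y_k=g_{k+1}-g_k$ and $w_k=s_k/\|s_k\|^2$. The good update of Broyden (1965) is

$$B_{k+1}=B_k+(y_k-B_ks_k)w_k^T=B_k+g_{k+1}w_k^T. \tag{4}$$

Without noise, it is locally superlinearly convergent at a regular solution (Broyden et al., 1973). With bounded errors, the local improvement theorems of Ypma (1983) and Dennis and Walker (1984) describe the progress of Newton-like methods down to an accuracy governed by the norm of the errors. Xie et al. (2020) and Irwin and Haber (2020) modify the BFGS method to protect its update from noise. These works do not identify the limits of the unmodified iteration. The closest phenomenon that we know is due to Lai and Robbins (1982), who show that iterated least squares control of a scalar linear model can settle at a wrong point with positive probability.

The origin of $\kappa$ is visible when $n=1$, where $s_{k+1}/s_k=-g_{k+1}/(g_{k+1}-g_k)$. If the $g_k$ are independent $N(\mu,1)$ variables, the mean of $\log|s_{k+1}/s_k|$ is

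$$\lambda(\mu)=E\log|\mu+\zeta|-E\log|\sqrt2\,\zeta|,\qquad \zeta\sim N(0,1). \tag{5}$$

The function $\lambda$ is even, $\lambda(0)=-\frac12\log2$, and $\lambda(\mu)\to\infty$ as $\mu\to\infty$. Its derivative is the Hilbert transform of the Gaussian density, $e^{-\mu^2/2}\int_0^\mu e^{t^2/2}dt$, which is positive for $\mu>0$. We define $\kappa$ as the unique positive zero of $\lambda$. Equivalently,

$$\frac{\kappa^2}2-\frac{\kappa^4}{12}+\frac{\kappa^6}{90}-\frac{\kappa^8}{840}+\dots=\frac{\log 2}{2},\qquad \kappa\approx0.887 .$$

For $n\ge2$, the matrix follows a nonlinear random recursion and may degenerate on several scales. The work consists in showing that the scalar threshold remains the right one.

### 2.2 Population-based approach

Fix a population size $p\ge1$. Let $S_k$ and $Y_k$ have the columns $x_{k+1}-x_{k+1-l}$ and $g_{k+1}-g_{k+1-l}$ for $l=1,\dots,p$, with fewer columns in the first iterations. The update of Bierlaire et al. (2005) is

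$$B_{k+1}=B_k+(Y_k-B_kS_k)\,\Omega^2S_k^T\left(\Gamma\Gamma^T+S_k\Omega^2S_k^T\right)^{-1}, \tag{6}$$

where $\Omega$ is a diagonal matrix of weights and $\Gamma\Gamma^T$ is a stabilizing term. They observe that (4) is the special case in which $p=1$ and $\Gamma\Gamma^T$ is the projector onto $s_k^\perp$. Their local convergence theorem concerns a different regime, in which the weights are bounded and the inverted matrix has eigenvalues at least $\tau>0$. We show that these two regimes behave differently under noise.

## 3 Convergence analysis

**Assumptions on the problem:**

(P1) $F$ is continuous.

(P2) The observations are given by (2). The function $\alpha$ is continuous, and it is positive except possibly at one solution $x^*\ne x_0$.

**Assumptions on the algorithm:**

(A1) The iterates follow (3), from any $x_0$ and any nonsingular $B_0$.

(A2) The matrices follow (4).

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $K$ denotes constants that may change from line to line. A *state* is a pair $(B,g)$ with $B$ nonsingular and $g\neq0$. A sequence of observations is *admissible* if (4) produces only states. We set

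$$H_k=B_k^{-1},\quad \Delta_k=\det B_k,\quad A_k=\Delta_kH_k,\quad C_k=B_kB_k^T,\quad W_k=\|w_k\|^2,$$

$$\eta_k=H_kg_{k+1},\qquad \rho_k=1/\|\eta_k\|,\qquad d_k=\rho_k\eta_k .$$

From $B_{k+1}=B_k(I+\eta_kw_k^T)$ and $B_kw_k=-W_kg_k$ we obtain

$$s_{k+1}=-\frac{\eta_k}{1+w_k^T\eta_k},\qquad H_{k+1}=(I+s_{k+1}w_k^T)H_k, \tag{7}$$

$$w_{k+1}=-(\rho_k+w_k^Td_k)\,d_k, \tag{8}$$

$$\Delta_{k+1}/\Delta_k=1+w_k^T\eta_k=w_k^TH_ky_k, \tag{9}$$

$$A_{k+1}g_{k+1}=A_kg_{k+1},\qquad \|w_{k+1}\|=|\Delta_{k+1}|/\|A_kg_{k+1}\|, \tag{10}$$

$$C_{k+1}-C_k=W_k\left(g_{k+1}g_{k+1}^T-g_{k+1}g_k^T-g_kg_{k+1}^T\right), \tag{11}$$

$$H_{k+1}=H_k-\frac{H_kg_{k+1}v_k^T}{v_k^Tg_{k+1}-t_k},\qquad v_k=H_k^TH_kg_k,\quad t_k=v_k^Tg_k. \tag{12}$$

By (7) and (9), almost surely the observations are admissible and no iterate equals $x^*$.

Near a limit, the mean and variance of the observations are almost constant. For $m\in\mathbb R^n$ and $0\le\delta\le1/2$, an *$(m,\delta)$-process* is the recursion (3)–(4), started at any state and driven by

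$$g_{k+1}=m_{k+1}+\beta_{k+1}\xi_{k+1},\qquad \|m_{k+1}-m\|\le\delta,\quad|\beta_{k+1}-1|\le\delta .$$

Here $m_{k+1}$ and $\beta_{k+1}$ are measurable with respect to $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Given $\mathcal F_k$, the future is again an $(m,\delta)$-process. Multiplying $B_0$ by a positive scalar multiplies every $B_k$ and $w_k$ by that scalar.

In (12), the variable $(v_k^Tg_{k+1}-t_k)/\|v_k\|$ is conditionally Gaussian with variance at least $1/4$. Its inverse therefore has a bounded moment of order $1/2$, and the Cauchy–Schwarz inequality gives

$$E\left[\|H_{k+1}\|^{1/4}\mid\mathcal F_k\right]\le K\|H_k\|^{1/4}. \tag{13}$$

We need six lemmas, which are proved in the appendix. Lemmas 1 and 2 are properties of the update, Lemmas 3 and 4 treat small residuals, and Lemmas 5 and 6 treat large ones.

**Lemma 1** *Fix $x_0$ and a state $(B_0,g_0)$, and let $N=6n+4$. The triples $(x_N,B_N,g_N)$ produced by admissible observations $g_1,\dots,g_N$ are dense. If these observations have a joint density, then $(B_N,g_N)$ has a density.*

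**Lemma 2** *Fix $g\ne0$ and $g'\ne g$. The map $\Psi_{g,g'}:B_k\mapsto B_{k+1}$ defined by (3)–(4) with $g_k=g$ and $g_{k+1}=g'$ is a bijection between two sets of full measure. It preserves the measure*

$$\nu(dB)=dB/|\det B| .$$

The measure $\nu$ is homogeneous of degree $n^2-n$, which vanishes only when $n=1$. This is what makes the scalar case decisive.

**Lemma 3** *Let $n\ge2$, and let $g_1,g_2,\dots$ be independent $N(m,I)$ vectors, independent of a random initial state. If the sequence $(H_k/\|H_k\|,g_k)$ is stationary, then $E\log(\|H_1\|/\|H_0\|)<0$, whatever $m$ is.*

The proof of Lemma 3 adapts the entropy argument for Lyapunov exponents of Furstenberg (1963) and Baxendale (1989). The passage from stationary laws to the uniform estimate below follows a pattern familiar from stochastic persistence (Benaïm, 2018).

**Lemma 4** *If $\|m\|<\kappa$, there are $\delta,a,K>0$ and $\theta<1$ such that every $(m,\delta)$-process satisfies $E\|H_k\|^a\le K\theta^k\|H_0\|^a$ for all $k$.*

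**Lemma 5** *If $\|m\|>\kappa$, there are $\delta>0$ and a nonempty open set $\mathcal T$ of states such that every $(m,\delta)$-process started in $\mathcal T$ satisfies $\|s_k\|\to\infty$ with probability at least $1/2$.*

To reach $\mathcal T$, we monitor the $(n+1)\times n$ matrix

$$M_k=\begin{pmatrix}B_k\\ w_k^T\end{pmatrix},\qquad\text{for which}\quad B_{k+1}=(I\;\;g_{k+1})\,M_k .$$

Let $\mathcal R_j(c)$ be the set of states with $\sigma_j(M)\ge c\|M\|$, and let $\mathcal S$ be the event $\{s_k\to0\}$.

**Lemma 6** *For each $m\neq0$ there is $\delta>0$ with the following property. For $1\le j<n$ and $c>0$ there are $c',q>0$ such that, for every $(m,\delta)$-process started in $\mathcal R_j(c)$, with probability at least $q$ either $\mathcal S$ fails or the process visits $\mathcal R_{j+1}(c')$.*

**Theorem 7** *Assume (P1), (P2), (A1) and (A2). Almost surely, if $x_k$ converges to a point $x_\infty$, then*

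$$\|F(x_\infty)\|\le\kappa\,\alpha(x_\infty).$$

**Proof.** Let $\|m\|>\kappa$, and take $\delta$ small enough for Lemmas 5 and 6. We first show that $P(\mathcal S)=0$ for every $(m,\delta)$-process.

Every state belongs to $\mathcal R_1(1)$. Applying Lemma 6 $n-1$ times gives a constant $c>0$ such that, with probability bounded below, either $\mathcal S$ fails or the process visits $\mathcal R_n(c)$.

Now let $M$ belong to the compact set $\{\|M\|=1,\ \sigma_n(M)\ge c\}$. Choose $g_1\neq0$ such that $(I\;\;g_1)M$ is nonsingular. By Lemma 1, choose $N$ further observations that lead to $\mathcal T$. By continuity, all observation sequences in a small ball around this one lead to $\mathcal T$ from all matrices near $M$. The probability of this ball is bounded below over all $(m,\delta)$-processes. A finite covering shows that, from $\mathcal R_n(c)$, a positive multiple of a state of $\mathcal T$ is reached with probability bounded below.

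With Lemma 5, we obtain $q>0$ such that $P(\mathcal S)\le1-q$ for every $(m,\delta)$-process. Hence $P(\mathcal S\mid\mathcal F_k)\le1-q$ for all $k$, and Lévy's zero-one law gives $P(\mathcal S)=0$.

We return to (2). Dividing all observations and matrices by a constant does not change the steps. To each pair $(\bar f,\bar\alpha)$ with $\|\bar f\|>\kappa\bar\alpha>0$, associate $m=\bar f/\bar\alpha$, the corresponding $\delta$, and the neighborhood

$$\{(f,\alpha):\ \|f/\bar\alpha-m\|<\delta,\ |\alpha/\bar\alpha-1|<\delta\}.$$

Countably many of these neighborhoods cover all such pairs. If the conclusion fails, then $x_\infty\neq x^*$, and $(F(x_k),\alpha(x_k))$ stays in one of them for all $k\ge k_0$.

Fix the neighborhood and $k_0$. After time $k_0$, replace $(F(x_k),\alpha(x_k))$ by $(\bar f,\bar\alpha)$ whenever it falls outside the neighborhood. After division by $\bar\alpha$ this is an $(m,\delta)$-process, and it coincides with the algorithm on the event considered. That event is therefore null, and so is the countable union of such events. □

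**Theorem 8** *Assume (P1), (P2), (A1) and (A2). Let $\|F(\bar x)\|<\kappa\,\alpha(\bar x)$ and $\varepsilon>0$. With positive probability, $x_k$ converges r-linearly to a point within distance $\varepsilon$ of $\bar x$.*

**Proof.** Rescale so that $\alpha(\bar x)=1$, and apply Lemma 4 with $m=F(\bar x)$. Reduce $\varepsilon$ so that $\|F(x)-m\|\le\delta$ and $|\alpha(x)-1|\le\delta$ when $\|x-\bar x\|\le\varepsilon$. The first $N+1$ observations have an almost everywhere positive joint density. By Lemma 1, for each $h>0$ the event

$$\|x_N-\bar x\|<\varepsilon/2,\qquad\|g_N\|<1,\qquad\|H_N\|<h$$

has positive probability. Condition on a history in this event. From then on, replace $(F,\alpha)$ by $(m,1)$ outside the ball of radius $\varepsilon$. Lemma 4 and the Cauchy–Schwarz inequality give

$$E\|s_{N+k}\|^{a/2}\le K\theta^{k/2}h^{a/2}.$$

By the Borel–Cantelli lemma, the steps tend to zero r-linearly. We may assume $a\le1$, so that $E(\sum_{k\ge N}\|s_k\|)^{a/2}\le Kh^{a/2}$. For small $h$, the sum is less than $\varepsilon/2$ with probability at least $1/2$. In that case the iterates never leave the ball, and the replacement is never used. □

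**Corollary 9** *Let $F(x)=J(x-x^*)$ with $J$ nonsingular, let $x_0\ne x^*$, and assume (A1) and (A2).*

1. *Under absolute noise $\alpha_0>0$, convergence to a non-solution has positive probability. Almost surely, any limit has residual at most $\kappa\alpha_0$, and $\kappa$ cannot be lowered in any dimension.*
2. *Under proportional noise $\alpha_0>0$, convergence to a non-solution has probability zero if $\kappa\alpha_0<\sigma_n(J)$, and positive probability if $\kappa\alpha_0>\sigma_n(J)$.*

**Proof.** Apply Theorems 7 and 8. In the last case, take $\bar x-x^*$ along the last right singular vector of $J$. □

For comparison, Newton's method with the exact Jacobian and absolute noise gives $F(x_{k+1})=-\alpha_0\xi_k$. Its mean square residual is $n\alpha_0^2$ at every iteration.

### 3.1 Stabilized population methods

We now replace (A2) by the following assumptions.

(A3) The matrices follow (6). The weight of $x_i$ is $\omega(\|x_{k+1}-x_i\|)$, where $\omega$ is bounded and continuous on $[0,\infty)$ and $\omega(0)>0$.

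(A4) $\Gamma\Gamma^T+S_k\Omega^2S_k^T=\psi(S_k\Omega^2S_k^T)$, where $\psi(t)=t+\tau$ or $\psi(t)=\max(t,\tau)$, with $\tau>0$.

**Theorem 10** *Assume (P1), (P2), (A1), (A3) and (A4). Almost surely, if all $B_k$ are nonsingular and $x_k$ converges to $x_\infty$, then $F(x_\infty)=0$. If $p\ge2$, then also $\alpha(x_\infty)=0$. In particular, for $p\ge2$ the iterates almost surely do not converge under absolute noise.*

**Proof.** Work on the event of convergence, where $S_k\to0$. With $R_k=Y_k-B_kS_k$, the update reads

$$B_{k+1}=B_k+R_kQ_kS_k^T,\qquad Q_k=\Omega\,\psi(\Omega S_k^TS_k\Omega)^{-1}\Omega\to\frac{\omega(0)^2}{\tau}I .$$

Let $U_k$ have the columns $u_{k,l}=g_{k-l+1}+\dots+g_k$, and set $E_k=B_kS_k+U_k$. Since $B_is_i=-g_i$, the $l$-th column of $E_k$ is $\sum_{i=k-l+1}^k(B_k-B_i)s_i$. Also $Y_k+U_k=U_{k+1}$. Hence

$$R_k=U_{k+1}-E_k,\qquad\|E_k\|\le o(1)\sum_{i=k-p+1}^{k-1}\|R_i\| .$$

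The strong law of large numbers gives $\sum_{k\le L}\|U_k\|^2=O(L)$. It follows that $\sum_{k\le L}\|R_k\|^2=O(L)$ and $\sum_{k\le L}\|E_k\|^2=o(L)$. Moreover,

$$\|B_{k+1}\|_F^2-\|B_k\|_F^2=2\operatorname{tr}\left((E_k-U_k)^TR_kQ_k\right)+o(1)\|R_k\|^2 .$$

The sums $u_{k,l}$ and $u_{k+1,l}$ share $l-1$ observations. Summing over $k$ and using the strong law again,

$$0\le\lim_{L\to\infty}\frac{\|B_L\|_F^2}{L}=-\frac{2\omega(0)^2}{\tau}\sum_{l=1}^p\left(l^2\|F(x_\infty)\|^2+(l-1)\,n\,\alpha(x_\infty)^2\right).$$

Every term of the last sum must vanish. □

The mechanism resembles the rule of Kesten (1958), in which products of successive observations regulate the gain of a stochastic approximation.

## 4 Conclusion and perspectives

Under the Gaussian model (2), the possible limits of the undamped Broyden method are described by one inequality, with a constant that does not depend on the dimension. A run that lingers at a residual above $\kappa\alpha$ cannot converge there. Bounded weights and a spectral stabilization remove false limits, even for $p=1$.

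Several questions remain open. Our probabilities and waiting times may depend strongly on $n$, so the theorems do not predict the length of a plateau in a finite run. We do not know whether Broyden's method converges almost surely under absolute noise when $F$ is affine. Finally, Theorem 10 does not cover the unbounded weights $\|x_{k+1}-x_i\|^{-2}$ or the modified Cholesky correction used in the experiments of Bierlaire et al. (2005).

## 5 Appendix

### 5.1 Proof of Lemma 1

We may prescribe the steps instead of the observations. Given $s_{k+1}\ne0$ with $1+w_k^Ts_{k+1}\neq0$, define $H_{k+1}$ by (7) and set $g_{k+1}=-H_{k+1}^{-1}s_{k+1}$. Then (4) holds.

If a step $s$ is followed by the steps $us$ and $ts$, then $H$ is multiplied on the left by

$$I+(c-1)P,\qquad c=(1+u)(1+t/u), \tag{14}$$

where $P$ is the orthogonal projector onto the span of $s$. For $t=-1$ we have $c=u-1/u$, which can be any nonzero number. If $s$ is very short compared with the preceding step, its own factor in (7) is close to $I$. Hence three arbitrarily short steps approximate any nonsingular factor (14), for any rank-one orthogonal projector $P$. By the polar decomposition, every nonsingular matrix is a product of $2n$ such factors: $n$ for the positive definite part, and at most $n$ reflections.

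Let $(\bar x,\bar B,\bar g)$ be a target, with $(\bar B,\bar g)$ a state. Choose $s_1$ so that $x_2$ is close to $\bar x$. Use $6n$ short steps to bring $H$ close to $\bar B^{-1}$. Finish with the steps $-\epsilon\bar s$, $-u\epsilon\bar s$ and $\bar s$, where $\bar s=-\bar B^{-1}\bar g$ and $\epsilon$ is small. Here $t=-1/\epsilon$, and we choose $u\in(-1,0)$ with $u^2+tu+t=0$, so that $c=1$. The last step does not affect $x_N$. This proves density.

The map $(g_1,\dots,g_N)\mapsto(B_N,g_N)$ is rational. Its image is semialgebraic and dense, so it has interior points. By Sard's theorem the differential is surjective somewhere, and hence almost everywhere. The map therefore sends absolutely continuous laws to absolutely continuous laws. □

### 5.2 Proof of Lemma 2

Write $B'=B+g'w^T$. If $B'$ is nonsingular, the secant equation gives $s=B'^{-1}(g'-g)$, from which $B$ is recovered. Thus $\Psi_{g,g'}$ has a rational inverse.

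Let $H=B^{-1}$ and $R=I-2ss^T/\|s\|^2$. A variation $\dot B$ produces $\dot s=-H\dot Bs$ and $\dot w=-RH\dot Bw$. The differential of $\Psi_{g,g'}$ is therefore $I+UV$, where $Uz=g'z^T$ and $V\dot B=-RH\dot Bw$. Since $VU=-RHg'w^T$ and $Rw=-w$,

$$\det(I+UV)=\det(I+VU)=1+w^THg'=\det B'/\det B .$$

This is the invariance of $\nu$. □

### 5.3 Proof of Lemma 3

Let $\phi=\log(\|H_1\|/\|H_0\|)$. By (13), $\phi^+$ is integrable. Suppose that $E\phi\ge0$, so that $\phi$ is integrable.

Let $\gamma$ be the law $N(m,I)$, and let $d=n^2-n>0$. The set $D=\{B:0\le\log\|B^{-1}\|<1\}$ is a fundamental domain for multiplication by $\mathrm e$. We may rescale $B_0$ so that $\log\|H_0\|$ is uniform on $[0,1)$ and independent of the normalized state.

By Lemma 1 and stationarity, $(B_0,g_0)$ then has a density $f$ on $D\times\mathbb R^n$ with respect to $\nu\otimes\gamma$. It extends to a function satisfying $f(cB,g)=c^{-d}f(B,g)$ for all $c>0$. For each $g$, the measure $f(B,g)\nu(dB)$ is scale invariant.

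Set $\Theta=f(B_1,g_1)/f(B_0,g_0)$, which is positive almost surely. The map $\Psi_{g,g'}$ preserves $\nu$ and commutes with scaling, so it sends $D$ to another fundamental domain, up to null sets. Consequently,

$$E\Theta\le\iiint_D f(\Psi_{g,g'}B,g')\,\nu(dB)\gamma(dg)\gamma(dg')=\iint_D f(B,g')\,\nu(dB)\gamma(dg')=1 .$$

By homogeneity, $\log\Theta=d\phi+h_1-h_0$, where $h_k=\log f(\|H_k\|B_k,g_k)$ is stationary. The positive part of $h_1-h_0$ is therefore integrable. Truncating $h_0$ and $h_1$ at the same levels and using monotone convergence shows that $E(h_1-h_0)=0$. Thus

$$0\le d\,E\phi=E\log\Theta\le E\Theta-1\le0,$$

which forces $\Theta=1$ almost surely.

It follows that $f(B_N,g_N)=f(B_0,g_0)$ almost surely. But a positive level set of $f$ meets each ray $\{(cB,g):c>0\}$ at most once, so it is Lebesgue null. This contradicts Lemma 1, applied conditionally on the initial state. □

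### 5.4 Proof of Lemma 4

**A compact state space.** Let $X$ be the compact set of triples $z=(H,v,t)$, where $\|H\|=1$ and $(v,t)$ is a nonzero vector of $\mathbb R^{n+1}$ taken up to a scalar factor. The matrix $H$ may be singular. For an observation $g'$, define

$$H'=H-\frac{Hg'v^T}{v^Tg'-t},\qquad v'=H'^THg',\qquad t'=v'^Tg', \tag{15}$$

and normalize $H'$ to obtain the next point of $X$. The notation $H_k$ refers to the matrices without normalization. We have

$$H'g'=-\frac{t}{v^Tg'-t}\,Hg' . \tag{16}$$

Hence (15) extends (12), and (13) remains valid. The following statements hold for almost every $g'$.

- If $t\ne0$, then $H'$ is $H$ times a nonsingular matrix. By (16), the new point is *regular*: it is given by the formulas for $v_k,t_k$ in (12), and $t'\neq0$. From a regular point, (15) preserves both the range and the kernel of $H$.
- If $z$ belongs to the closed set $\mathcal Z$ where $t=0$ and the row space of $H$ is spanned by $v$, then $H'=0$.
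- If $t=0$ and $z\notin\mathcal Z$, then $v'\ne0$, since otherwise $H^THg'$ would be parallel to $v$. Moreover $t'=0$, $H'g'=0$, and $v'$ lies in the row space of $H'$.

When $t=0$ and $v$ lies in the row space of $H$, the kernel of $H'$ contains both $\ker H$ and $g'$, so the rank drops. Starting from $t=0$, the chain therefore passes through $\mathcal Z$ and reaches $H_k=0$ for some $k\le n$. This $k$ is deterministic, because the entries of $H_k$ are rational functions of the observations.

**Negative drift.** Take $\delta=0$. We claim that each $z\in X$ has an integer $L$ with $E\log\|H_L\|<0$, the value $-\infty$ being allowed. If $t=0$, take the time just found.

Let $t\neq0$, and suppose the claim false. Let $\pi$ be a weak limit point of the averages of the laws of $z_0,\dots,z_{L-1}$. By (13) and Fatou's lemma, the function $\bar\phi(z)=E\log\|H'\|$ is upper semicontinuous and bounded above. Hence $\int\bar\phi\,d\pi\ge0$, and in particular $\pi(\mathcal Z)=0$. The transition kernel is weakly continuous off $\mathcal Z$, so $\pi$ is stationary. Points with $t=0$ lead to $\mathcal Z$, so $\pi$ is carried by regular points.

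Conditioning on the range and the kernel of $H$, which are invariant, we obtain a stationary law for which both are fixed and $\int\bar\phi\,d\pi\ge0$. Write $H=U\tilde HV^T$, where $U$ and $V$ are fixed matrices with $r$ orthonormal columns and $\tilde H$ is nonsingular. Then $\tilde H_k$ follows (12) in dimension $r$, with observations $V^Tg_k\sim N(V^Tm,I)$.

If $r\ge2$, this contradicts Lemma 3. If $r=1$, then $\tilde H_{k+1}/\tilde H_k=-V^Tg_k/V^Ty_k$. So $\int\bar\phi\,d\pi=\lambda(V^Tm)<0$, because $|V^Tm|\le\|m\|<\kappa$. The claim is proved.

**Uniformity.** By the claim and (13), each $z$ has an exponent $a\in(0,1/4)$ with $E\|H_L\|^a<1$. For almost all observations, $H_L$ is continuous at $z$ as a function of the initial point and of the observations. By (13), $\|H_L\|^a$ is uniformly integrable. The strict inequality therefore holds uniformly for $(m,\delta)$-processes started near $z$, if $\delta$ is small.

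A finite covering of $X$ and Jensen's inequality give common constants $\delta$, $a$, $\bar L$ and $\theta_0<1$ such that every state has a time $L\le\bar L$ with $E\|H_L\|^a\le\theta_0\|H_0\|^a$. Iterating gives stopping times $T_j\le j\bar L$ with $E\|H_{T_j}\|^a\le\theta_0^j\|H_0\|^a$. By (13),

$$E\sum_{T_j\le k<T_{j+1}}\|H_k\|^a\le K\theta_0^j\|H_0\|^a .$$

Hence $E\sum_k\theta^{-k}\|H_k\|^a\le K\|H_0\|^a$ with $\theta=\theta_0^{1/(2\bar L)}$. □

### 5.5 Proof of Lemma 5

Let $e=m/\|m\|$ and $\Pi=I-ee^T$. The adjugate of $\Pi$ is $ee^T$. Given $\epsilon\le1/2$, take $\delta=\epsilon$, and choose $r>0$ such that the adjugate of $B$ is within $\epsilon$ of $ee^T$ whenever $\|B-\Pi\|<2r$. Define

$$\mathcal T=\{(B,g):\ \|B-\Pi\|<r,\ \ |\det B|+\|w\|<h\},$$

with $h$ to be chosen. This open set contains $(\Pi+tee^T,e)$ for small $t>0$. Let $T$ be the first time at which $\|B_k-\Pi\|\ge2r$.

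Put $p_k=A_{k-1}^Te$ for $1\le k\le T$, and $p_k=e$ afterwards. This vector is $\mathcal F_{k-1}$-measurable and lies within $\epsilon$ of $e$. By (10), $\|A_kg_k\|\ge|p_k^Tg_k|$ for $1\le k\le T$. For $1\le k<T$,

$$\|A_ky_k\|\le V_k:=|e^T(\xi_{k+1}-\xi_k)|+4\epsilon\,(1+\|\xi_k\|+\|\xi_{k+1}\|).$$

So (9) gives $|\Delta_{k+1}/\Delta_k|\le\|A_ky_k\|/\|A_kg_k\|\le V_k/|p_k^Tg_k|$.

As $\epsilon\to0$, the difference $E[\log|p_k^Tg_k|\mid\mathcal F_{k-1}]-E\log V_k$ tends uniformly to $\lambda(\|m\|)>0$. Fix $\epsilon$ so that it is at least $3c$, for some $c>0$. The variables $\log|p_k^Tg_k|$ have bounded conditional variances. The variables $\log V_k$ have finite variance, and they are independent along even indices and along odd indices.

By the Hájek–Rényi maximal inequality and union bounds, there is a constant $K$, the same for all processes, such that with probability at least $1/2$, for all $k\ge1$,

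$$\prod_{i=1}^{k-1}\frac{V_i}{|p_i^Tg_i|}\le K\mathrm e^{-2ck},\qquad\|g_k\|\le Kk,\qquad|p_k^Tg_k|\ge\frac1{Kk^2}.$$

On this event, $|\Delta_1|=|\Delta_0+w_0^TA_0g_1|\le Kh$. Then (10) gives $\|w_k\|\le Kh\,\mathrm e^{-ck}$ for all finite $k\le T$. For small $h$ we obtain $\sum_{k<T}\|g_{k+1}\|\|w_k\|<r$. By (4), $T=\infty$, and so $w_k\to0$. □

### 5.6 Proof of Lemma 6

We first prove that, for every nondecreasing function $f\ge0$,

$$E\left[f(W_{k+1})(1+\|g_{k+1}\|^2)\mid\mathcal F_k\right]\le K_0\,E\left[f(W_{k+1})\mid\mathcal F_k\right], \tag{17}$$

where $K_0\ge1$ depends only on $n$ and $m$. Regard $W_{k+1}$ as a function $W(g)$ of the observation. By (8), $W(\pm g/2)=(2\rho_k\pm w_k^Td_k)^2$, and one of these two values is at least $W(g)$. Hence $f(W(g))\le f(W(g/2))+f(W(-g/2))$. Substitute $g=\pm2u$ in the two integrals. The conditional Gaussian density $\varphi$ of $g_{k+1}$ satisfies $(1+4\|u\|^2)\varphi(\pm2u)\le K\varphi(u)$, which proves (17).

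Take $\delta=1/(512K_0)$, and suppose that the lemma fails for some $j$ and $c$. There is then a sequence of $(m,\delta)$-processes with $\|M_0\|=1$ and $\sigma_j(M_0)\ge c$ along which

$$P(\mathcal S)\to1,\qquad\sup_k\ \sigma_{j+1}(M_k)/\|M_k\|\to0 . \tag{18}$$

All limits below are taken along this sequence, in probability for random quantities.

**Step 1: we may assume that $w_0\to0$.** Since $\rho_k\le\|B_k\|/\|g_{k+1}\|$, the matrices $M_1$ and $M_2$ are bounded in probability. If $M$ has rank at least $j$, so does $(I\;\;g)M$ for almost every $g$. By compactness, $\sigma_j(B_1)$ and $\sigma_j(B_2)$ are bounded away from zero in probability.

Let $u$ be the last left singular vector of $B_1$. By (18), $\rho_1\le\sigma_n(B_1)/|u^Tg_2|\to0$, so $B_1d_1=\rho_1g_2\to0$. In any limit, $B_1$ and $M_1$ both have rank $j$, and hence the same kernel. Thus $w_1^Td_1\to0$, and (8) gives $w_2\to0$.

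Condition on suitable values of $(\xi_1,\xi_2)$, restart at time 2, rescale, and reduce $c$. We obtain a sequence satisfying (18) with $\|B_0\|=1$, $\sigma_j(B_0)\ge c$, $w_0\to0$ and $g_0$ bounded.

**Step 2: the determinants have a small sum.** Let $L_k=\sum_{i<k}W_i$. Let $\epsilon\le1/16$ and $c_1>0$ be constants to be fixed. Let $T$ be the first $k$ such that

$$L_{k+1}>\epsilon,\quad\text{or}\quad\|C_k-C_0\|>c^2/2,\quad\text{or}\quad(B_k,g_k)\in\mathcal R_{j+1}(c_1).$$

This is a stopping time, and it is finite on $\mathcal S$. For $k<T$ we have $\|B_k\|\le2$, $\sigma_j(B_k)\ge c/2$ and $\|w_k\|\le1/4$.

The conditional density of $\eta_k$ is $|\Delta_k|\varphi(B_k\eta)$. It is at most $K|\Delta_k|$ everywhere, and at least $|\Delta_k|/K$ for $\|\eta\|\le2$. Let $z$ be the last right singular vector of $B_k$, and suppose that $\|\eta_k-z\|\le1/4$. With $\tilde w=w_k+w_{k+1}$, (8) gives $\tilde w^T\eta_k=-1$, $\|\tilde w\|\le2$ and

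$$M_{k+1}=\begin{pmatrix}B_k\\ \tilde w^T\end{pmatrix}(I+\eta_kw_k^T).$$

In particular $|\tilde w^Tz|\ge1/2$. In the singular bases of $B_k$, the first factor has a minor of order $j+1$ with modulus at least $(c/2)^j/2$, and its norm is bounded. The second factor is well conditioned, because $\|\eta_kw_k^T\|\le5/16$. The next state thus lies in $\mathcal R_{j+1}(c_1)$, for a constant $c_1$ that depends only on $n$ and $c$.

This transition has conditional probability at least $|\Delta_k|/K$, and it stops the process. By (18),

$$E\sum_{k<T}|\Delta_k|\to0 . \tag{19}$$

The upper bound on the density gives $P(\rho_k\ge r\mid\mathcal F_k)\le Kr^{-n}|\Delta_k|$. Hence $\sup_{k<T}\rho_k\to0$. Now $\|w_{k+1}\|\le\|w_k\|+\rho_k$, while $w_0\to0$ and $L_T\le\epsilon$. The norm of $w_k$ cannot climb to a fixed level by vanishing increments without making $L_T$ large. Therefore

$$\sup_{k\le T}W_k\to0. \tag{20}$$

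**Step 3: at most one singular value stays small.** Let $\Lambda=\sum_{k<T}W_k(1+\|g_k\|^2)$. Applying (17) with $f=\min(\epsilon,\cdot)$ gives

$$E\Lambda\le o(1)+K_0\,E\sum_{k<T}\min(\epsilon,W_{k+1})\le2K_0\epsilon+o(1).$$

By (11), $E\sum_{k<T}\|C_{k+1}-C_k\|\le K\,E\Lambda$. Fix $\epsilon$ so small that this sum exceeds $c^2/2$ with probability at most $1/8+o(1)$.

Let $\Pi$ be the orthogonal projector onto $m^\perp$. Since $\|\Pi m_{k+1}\|\le\delta$, (11) gives

$$\Pi(C_{k+1}-C_k)\Pi=W_k(\Pi+D_k+N_{k+1}),\qquad\|D_k\|\le4\delta(1+\|g_k\|^2),$$

where $N_{k+1}$ has conditional mean zero and conditional second moment at most $K(1+\|g_k\|^2)$. By the choice of $\delta$, the sum $\sum_{k<T}W_k\|D_k\|$ has mean at most $\epsilon/64+o(1)$. It therefore exceeds $\epsilon/8$ with probability at most $1/8+o(1)$.

The martingale $\sum W_kN_{k+1}$, stopped at $T$, has predictable quadratic variation at most $K\Lambda\sup_{k<T}W_k$. This tends to zero by (20). By the inequality of Lenglart (1977), the supremum of the martingale also tends to zero. With probability at least $3/4-o(1)$, we thus have

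$$T<\infty,\qquad L_{T+1}>\epsilon,\qquad\Pi C_k\Pi\succeq(L_k-\epsilon/4)\,\Pi\quad\text{for all }k\le T .$$

Call an index $k<T$ *late* if $\sigma_{n-1}(B_k)^2\ge\epsilon/4$. On the above event, every $k<T$ with $L_k\ge\epsilon/2$ is late. Let $Q$ be the sum of $W_{k+1}$ over the late indices with $k+1<T$. By (20), $Q\ge\epsilon/4$ with probability at least $3/4-o(1)$. Hence

$$\liminf EQ\ge\epsilon/8 . \tag{21}$$

**Step 4: contradiction.** For a late index, $\|A_k\|\ge a_0:=(\epsilon/4)^{(n-1)/2}$. So $\|A_kg_{k+1}\|\ge a_0|u_k^Tg_{k+1}|$ for an $\mathcal F_k$-measurable unit vector $u_k$. We also have $P(|u_k^Tg_{k+1}|<r\mid\mathcal F_k)\le2r$ for all $r>0$. Since $\rho_k=|\Delta_k|/\|A_kg_{k+1}\|$, it follows that

$$E\left[\min(1,\rho_k^2)\mid\mathcal F_k\right]\le4|\Delta_k|/a_0 .$$

Consider a term $W_{k+1}$ of $Q$; it is at most 1. If $|u_k^Tg_{k+1}|\ge1/64$, then (10) gives $W_{k+1}\le64|\Delta_{k+1}|/a_0$. The opposite case has conditional probability at most $1/32$, and there (8) gives $W_{k+1}\le2W_k+2\min(1,\rho_k^2)$. Summing, and using $L_T\le\epsilon$,

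$$EQ\le\frac{72}{a_0}\,E\sum_{k<T}|\Delta_k|+\frac{\epsilon}{16}.$$

By (19), this contradicts (21). □
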